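# The strength of a hypergraph with polynomial weights in randomized $p^{1+o(1)}\sqrt n$ time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a hypergraph with $n$ nodes, total size $p$ and polynomially bounded integer weights. We give a Monte Carlo algorithm that computes its strength exactly in $p^{1+o(1)}\sqrt n$ time. This determines the value of a maximum packing of hypertrees. Within the same time we separate the partition inequalities, solve network reinforcement, and find all break-points of the Lagrangian bound for the $k$-cut problem. To our knowledge, all earlier exact algorithms for these weighted problems take the time of about $n$ maximum flows or more, even for graphs. We also give a linear-size reduction from directed minimum cut to the strength of a graph.

**Keywords:** Strength · Packing hypertrees · Partition inequalities · $k$-cut.

## 1 Introduction

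Let $H=(V,E)$ be a hypergraph with weights $w$, and let $n=|V|$, $m=|E|$ and $p=\sum_{e\in E}|e|$. For a partition $\mathcal P$ of $V$, let $\delta(\mathcal P)$ be the set of hyperedges that meet more than one part. The *strength* of $H$ is
$$\min_{|\mathcal P|\ge2}\ \frac{w(\delta(\mathcal P))}{|\mathcal P|-1}.$$
Regard each hyperedge $e$ as $w(e)$ parallel copies. Frank, Király and Kriesell [14] proved that the integer part of the strength is the largest number of disjoint hypertrees. For graphs this is the theorem of Tutte and Nash-Williams.

Baïou and Barahona [2] turned this theorem into a packing algorithm and applied it to the $k$-cut problem. Their methods rest on three routines: separation of partition inequalities, strength, and network reinforcement. Each routine costs at least as much as $n$ maximum flows. We reduce the cost of all three to that of $n^{1/2}p^{o(1)}$ maximum flows, using randomization and assuming polynomially bounded integer weights.

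### 1.1 Previous Work

For graphs, Cunningham [11] gave polynomial algorithms for the three problems. Barahona [3] reduced separation to $n$ maximum flows. Cheng and Cunningham [10] and Gabow [15] computed the strength in the time of $O(n)$ runs of the push-preflow algorithm. Kolmogorov [17] obtained such a bound for the entire principal sequence of partitions, a structure introduced by Narayanan [18]. With almost-linear maximum flow [5, 9] and binary search, the time becomes $nm^{1+o(1)}$ for polynomial weights.

Faster algorithms are known for approximating the strength [8], and for packing a small number of spanning trees in an unweighted graph [4]. Cen, Fleischmann, Li, Li and Panigrahi [6] computed the arboricity of a weighted graph in $m^{1+o(1)}\sqrt n$ time, by a reduction to directed minimum cut. Arboricity corresponds to one end of the principal sequence and strength to the other. For the whole sequence their bound is $mn^{1+o(1)}$.

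For hypergraphs, Baïou and Barahona [1] use $n$ minimum cuts for separation, the equivalent of $n$ push-preflow runs for the strength, and $mn$ minimum cuts for reinforcement. In [2] they find the break-points of a lower bound for $k$-cut by repeated strength computations. They then round this bound, extending the method of Ravi and Sinha [19].

### 1.2 Our Contribution

Assume that the weights and the threshold $b>0$ are integers bounded by a polynomial in $p$. The hyperedges may have any size. We solve the following problems exactly, with high probability, in $p^{1+o(1)}\sqrt n$ time.

- Find a partition minimizing $w(\delta(\mathcal P))-b(|\mathcal P|-1)$ (Theorem 8).
- Find the strength, and optimal partitions for all real $b>0$ at once (Theorem 10).
- Solve network reinforcement, and in particular find a minimum cost hypertree (Theorem 11).

For graphs the time is $m^{1+o(1)}\sqrt n$. We obtain the value of a maximum packing, but we do not list its hypertrees. Theorem 12 shows that a smaller exponent for sparse graphs would carry over to exact directed minimum cut.

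Our search procedure adapts the directed minimum cut method of Cen, Li, Nanongkai, Panigrahi, Quanrud and Saranurak [7], through an orientation like those in [6, 15]. Such a search finds one dense set. An optimal partition is built from many dense sets, which can be nested to depth $\Theta(n)$. Moreover, a set returned by the search need not lie in a part of the optimal partition, so it cannot be shrunk safely.

The main new step shows that it suffices to compute a partition that may be too coarse. We lower the weight of each hyperedge in proportion to its size, and then restore the weights gradually. If the parts of the coarse partition contain a small share of the hypergraph, we solve that share recursively. Otherwise, a comparable share must disappear after a slightly longer step.

### 1.3 Organization

Section 2 collects notation and basic facts. Section 3 describes the search, and Section 4 turns it into a separation algorithm. Section 5 treats strength, break-points and reinforcement. Section 6 gives the reduction from directed minimum cut.

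## 2 Preliminaries

Hyperedges have at least two nodes and non-negative weights, and they may be parallel. Isolated nodes are set aside as singleton parts whenever they appear. We write $E[S]$ for the set of hyperedges contained in $S$.

For a partition $\mathcal Q$, the hypergraph $H/\mathcal Q$ is obtained by *shrinking* $\mathcal Q$. Its nodes are the parts of $\mathcal Q$. Hyperedges inside a part are deleted, and every other hyperedge is replaced by the set of parts that it meets.

The letter $p$ always denotes the size of the original input, also inside subproblems. *With high probability* means with probability at least $1-p^{-c}$, for any prescribed constant $c$.

### 2.1 Dense sets and strong sets

Fix $b>0$. The *gain* of a non-empty set $S$ is
$$g(S)=w(E[S])-b(|S|-1).$$
The gain $g(\mathcal P)$ of a partition is the sum of the gains of its parts. For a partition of $V$ we have
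$$w(\delta(\mathcal P))-b(|\mathcal P|-1)=w(E)-b(n-1)-g(\mathcal P). \tag{1}$$
So the separation problem asks for a partition of maximum gain.

A set $S$ is *dense* if $|S|\ge2$ and $g(S)\ge0$. A set $N$ is *strong* if $g(N)\ge g(\mathcal Q)$ for every partition $\mathcal Q$ of $N$. Equivalently, each partition of $N$ into $j$ parts is crossed by hyperedges of $E[N]$ of total weight at least $b(j-1)$. Singletons are strong. Every other strong set is dense and induces a connected hypergraph.

The following facts are standard, see [18].

**Lemma 1**

*(a) If $N$ is strong, merging the parts of a partition that meet $N$ does not decrease its gain. In particular, $g(X\cup N)\ge g(X)$ whenever $X\cap N\ne\emptyset$.*

*(b) The maximal strong sets form a partition $\Pi$. Among the partitions of maximum gain, it is the unique one with the fewest parts.*

*(c) A strong set remains strong if the weights increase or $b$ decreases. Its image in $H/\mathcal Q$ is strong for every partition $\mathcal Q$.*

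*(d) Deleting hyperedges that have weight zero or belong to $\delta(\Pi)$ does not change $\Pi$. If all parts of $\mathcal Q$ are strong, then $\Pi$ is obtained by expanding the maximal strong sets of $H/\mathcal Q$. The hypergraph $H/\Pi$ has no dense set.*

*Proof.* (a) Suppose that $j$ parts meet $N$. Merging them costs $b(j-1)$, and it brings hyperedges of at least that weight inside a part. For the second claim, use the partition formed by $X$ and singletons.

(b) Take a partition of maximum gain with the fewest parts. Its parts are strong, and by (a) every strong set lies in one of them.

(c) The first claim is immediate. A partition of the image of $N$ induces a partition of $N$ with the same number of parts. The hyperedges of $E[N]$ that cross the latter have images that cross the former.

(d) After the deletion the parts of $\Pi$ are still strong, and no new strong set appears. If $\mathcal Q$ has strong parts, then it refines $\Pi$. The gain of any partition coarser than $\mathcal Q$ is $g(\mathcal Q)$ plus its gain in $H/\mathcal Q$. Together with (b), this gives the last two claims. ∎

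### 2.2 Flows and arborescences

We use three known results.

- A maximum flow in a network with $\mu=O(p)$ arcs and integer capacities polynomial in $p$ can be found in $\mu\, p^{o(1)}$ time [5, 9].
- A shortest spanning arborescence of a digraph with $\mu$ arcs can be found in $O(\mu\log\mu)$ time [16].
- Consider a digraph with integer capacities and root $r$. Suppose every non-empty node set avoiding $r$ is entered by capacity at least an integer $K$. Then $K$ spanning arborescences rooted at $r$ can be packed within the capacities [13].

One maximum flow finds the largest set $X$ maximizing $w(E[X])-b|X|$. Join a source to each hyperedge $e$ with capacity $w(e)$, join $e$ to its nodes with infinite capacity, and join each node to a sink with capacity $b$. Then take the minimum cut with the largest source side. An infinite arc from the source to a node $q$ restricts the maximization to sets containing $q$.

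## 3 Locating nearly dense sets

In this section $H$ has $n$ nodes, $\sum_e|e|\le\sigma\le p$, and **no dense set**. The weights and $b$ are integers polynomial in $p$. We look for sets $N$ with $g(N)\ge-b/4$, following the scheme of [7]. Let $\kappa=\lceil\sqrt n\,\rceil$.

### 3.1 A directed graph

Every $F\subseteq E$ satisfies $w(F)\le b\,|\bigcup_{e\in F}e|$. Hence one maximum flow gives integers $f(e,v)\ge0$, for $v\in e$, such that
$$\sum_{v\in e}f(e,v)=w(e),\qquad \sum_{e\ni v}f(e,v)\le b.$$

Define a digraph $D$ on $\{r\}\cup V\cup E$. For each $v\in e$ it has an arc $(v,e)$ of infinite capacity, and an arc $(e,v)$ of capacity $f(e,v)$. For each $v\in V$ it has an arc $(r,v)$ of capacity $f(r,v)=b-\sum_e f(e,v)$. The arcs of the last two kinds are called *limited*.

For a non-empty $S\subseteq V$, let $I(S)$ be the set of limited arcs whose head is in $S$ and whose tail is not in $E[S]$. Then
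$$f(I(S))=b|S|-w(E[S])=b-g(S)\ge b. \tag{2}$$

A spanning arborescence $A$ of $D$, rooted at $r$, defines a forest $F_A$ on $V$. Each node whose parent in $A$ is a hyperedge is joined to its grandparent.

**Lemma 2** *For every non-empty $N\subseteq V$ we have $|A\cap I(N)|\ge1$. If equality holds, then $N$ induces a subtree of $F_A$.*

*Proof.* If the arc of $A$ entering $v\in N$ is not in $I(N)$, then the grandparent of $v$ is in $N$. This is impossible for a node of $N$ closest to $r$. If it happens for all the other nodes of $N$, then $N$ spans $|N|-1$ edges of $F_A$. ∎

### 3.2 A random arborescence

**Lemma 3** *Given $D$, in $\sigma\sqrt n\,(\log p)^{O(1)}$ time we can generate a random arborescence $A$ with the following property. For each fixed $N$ with $|N|\le\kappa$ and $g(N)\ge-b/4$, we have $|A\cap I(N)|=1$ with probability at least $1/2$.*

*Proof.* Let $z=\lceil 50\ln(20n)\rceil$, $K=100\kappa z$ and $K'=99\kappa z$. For each limited arc $a$, round $Kf(a)/b$ up or down to an integer, independently and preserving the mean. Then add $z$ on every arc $(r,v)$. Call the resulting capacities $c$, and delete the arcs of capacity zero. By (2),
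$$\mathbb E\,c(I(N))\le1.25K+\kappa z=1.26K. \tag{3}$$

Fix a non-empty $S\subseteq V$ and write $c(I(S))=Y+z|S|$. Here $Y$ is a sum of independent $0$–$1$ variables, and its mean is at least $K$. Therefore
$$\mathbb E\,e^{-Y/50}\le \exp\big(-K(1-e^{-1/50})\big)\le e^{-K'/50}.$$
Markov's inequality gives
$$\Pr[\,c(I(S))<K'\,]\le e^{-z|S|/50}\le(20n)^{-|S|}.$$
Let $\mathcal G$ be the event that $c(I(S))\ge K'$ for all non-empty $S$. There are at most $n^j$ sets with $j$ nodes, so $\Pr[\mathcal G]\ge18/19$.

Consider a non-empty set $U\subseteq V\cup E$ that is entered by no infinite arc. Then $S=U\cap V$ is non-empty and $U\cap E\subseteq E[S]$. Thus all arcs of $I(S)$ enter $U$. When $\mathcal G$ holds, it follows that $K'$ spanning arborescences can be packed within $c$.

We approximate this packing by multiplicative weights, as in [21]. Let $\varepsilon=1/100$ and $T=\lceil K'\varepsilon^{-2}\ln(2\sigma)\rceil$. We choose $T$ arborescences in turn. Let $\ell(a)$ count the chosen arborescences that contain the limited arc $a$, and put
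$$y(a)=(1+\varepsilon)^{\ell(a)/c(a)},\qquad \Phi=\sum_a y(a).$$
Give $a$ the length $y(a)/c(a)$, and give the infinite arcs length zero. The next arborescence is one whose length is within a factor $1+\varepsilon$ of the minimum. Lengths with $O(\log p)$ bits suffice for this. The output $A$ is chosen uniformly among the $T$ arborescences. Since $T=O(\sqrt n\log^2p)$, the time is as stated.

Assume that $\mathcal G$ holds. Averaging over the packing shows that the minimum length is at most $\Phi/K'$. Since $c(a)\ge1$, we have $(1+\varepsilon)^{1/c(a)}\le1+\varepsilon/c(a)$. So each iteration multiplies $\Phi$ by at most $1+\varepsilon(1+\varepsilon)/K'$. Initially $\Phi\le2\sigma$, and hence at the end
$$y(a)\le\Phi\le\exp\big(\varepsilon(1+2\varepsilon)T/K'\big).$$
Taking logarithms gives $\ell(a)/T\le1.04\,c(a)/K$.

Let $Z=|A\cap I(N)|$. By (3), $\mathbb E[Z\,\mathbf 1_{\mathcal G}]\le1.04\cdot1.26<1.32$. Since $Z$ is a positive integer,
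$$\Pr[Z=1]\ \ge\ \mathbb E[(2-Z)\mathbf 1_{\mathcal G}]\ \ge\ \frac{36}{19}-1.32\ >\ \frac12 .\qquad ∎$$

### 3.3 Probes

A *probe* is a pair $(q,R)$ with $q\in R\subseteq V$. Its *size* is $|R|+\sum_{e\in E[R]}|e|$. It *catches* a set $N$ if $q\in N\subseteq R$.

**Lemma 4** *In $\sigma\sqrt n\,p^{o(1)}$ time we can list probes, together with their sets $E[R]$, of total size $O(\sigma\sqrt n\log p)$. Each fixed $N$ with $g(N)\ge-b/4$ is caught by one of them with high probability.*

*Proof.* Choose $\kappa$ nodes $q$ uniformly and independently, and list the probes $(q,V)$. If $|N|>\kappa$, one of these catches $N$ with probability at least $1-1/e$.

Next generate $A$ as in Lemma 3. For each tree of $F_A$, with node set $R$, choose a centroid $q$ and list $(q,R)$. Delete $q$ and repeat on the remaining subtrees. There are $O(\log n)$ levels, and the sets $R$ of one level are disjoint. So these probes have total size $O(\sigma\log n)$.

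If $N$ induces a subtree of $F_A$, it stays inside one set $R$ until a centroid falls in $N$. That probe catches it. By Lemmas 2 and 3, this has probability at least $1/2$ when $|N|\le\kappa$.

Repeat the whole construction $O(\log p)$ times. ∎

## 4 Separation of partition inequalities

We now compute $\Pi$ for an arbitrary hypergraph.

### 4.1 Parametric weights

First multiply $w$ and $b$ by $100p^2$, which does not change $\Pi$. Let $s(e)$ be the cardinality of $e$ in the input. A hyperedge keeps this label when nodes are shrunk. From now on, the *size* of a set $F$ of hyperedges is $s(F)$.

For a real number $\lambda$ define
$$w_\lambda(e)=\max\{0,\ w(e)-\lambda s(e)\}.$$
Let $g_\lambda$ and $\Pi(\lambda)$ be the gain and the partition of Lemma 1 for these weights. Each $g_\lambda(S)$ is a convex non-increasing function of $\lambda$, and $\Pi(\lambda)$ becomes coarser as $\lambda$ decreases. At $\lambda=\max_e w(e)$ there is no dense set. Our goal is $\Pi(0)$.

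The procedures below are applied to hypergraphs obtained from the input by deletion and shrinking. Their parameters are integers polynomial in $p$.

### 4.2 A coarse partition

Suppose that $H$ has size $\sigma$ and has no dense set at $\lambda=t$. Let $d\ge1$.

**Algorithm 1**

**Step 0.** Find the largest $X$ maximizing $w_{t-5d}(E[X])-b|X|$. Let $\mathcal Q$ consist of $X$, if it is non-empty, and of the remaining singletons.

**Step 1.** List the probes of Lemma 4 for the weights $w_t$.

**Step 2.** Treat the probes $(q,R)$ one after another. Form a hypergraph $H'$ from $(R,E[R])$ by shrinking the partition that the current $\mathcal Q$ induces on $R$. Among the node sets of $H'$ containing the image of $q$, find the largest set $Y$ maximizing $g_{t-5d}$. Merge the parts of $\mathcal Q$ that correspond to $Y$.

**Step 3.** Return $\mathcal Q$.

**Lemma 5** *Algorithm 1 takes $\sigma\sqrt n\,p^{o(1)}$ time. Every $S\in\mathcal Q$ satisfies $g_{t-5d}(S)\ge0$. With high probability $\Pi(t-d)$ refines $\mathcal Q$.*

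*Proof.* Each probe requires one maximum flow, in a network whose size is proportional to that of the probe. This gives the time bound.

If $X$ is non-empty, comparison with the empty set shows that $g_{t-5d}(X)\ge b$. In Step 2 the set $Y$ has non-negative gain in $H'$, because the image of $q$ alone has gain zero. The gain of the merged part is at least the sum of the gains of the old parts, plus the gain of $Y$ in $H'$. So all parts keep a non-negative gain.

Now fix $N\in\Pi(t-d)$. This set is also strong at $t-5d$.

*Case 1: $g_t(N)<-b/4$.* We have $g_{t-d}(N)\ge0$, so convexity gives
$$g_{t-5d}(N)\ge g_{t-d}(N)+4\big(g_{t-d}(N)-g_t(N)\big)>b.$$
Thus $w_{t-5d}(E[N])-b|N|>0$. If $N$ were disjoint from $X$, then $X\cup N$ would be better than $X$. So $N$ meets $X$, and by Lemma 1(a) the set $X\cup N$ is also a maximizer. Hence $N\subseteq X$.

*Case 2: $g_t(N)\ge-b/4$.* With high probability some probe $(q,R)$ catches $N$. When this probe is treated, the image of $N$ is strong in $H'$ by Lemma 1(c). It contains the image of $q$, so by Lemma 1(a) it lies in the largest maximizer $Y$.

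In both cases $N$ ends inside one part of $\mathcal Q$. A union bound over the at most $n$ sets $N$ completes the proof. ∎

### 4.3 Short steps

When $d$ is small, the coarse partition determines the exact one.

**Lemma 6** *Let $d\le19$, and suppose that $\Pi(t-d)$ refines the output $\mathcal Q$ of Algorithm 1. Then $\Pi(t-d)$ is obtained from $\mathcal Q$ by splitting into singletons every part $S$ with $g_{t-d}(S)<0$.*

*Proof.* Call $\lambda$ a *zero* if $g_\lambda(S)=0$ for some $S$ with $|S|\ge2$. In that case the set $F=\{e\in E[S]:w_\lambda(e)>0\}$ is non-empty, and
$$\lambda=\frac{w(F)-b(|S|-1)}{s(F)}.$$
The numerator is a multiple of $100p^2$ and the denominator is at most $p$. So distinct zeros differ by at least $100$, and $[t-5d,t]$ contains at most one zero.

Every set with at least two nodes has negative gain at $t$. If $[t-d,t]$ contains no zero, the same is true at $t-d$. Then both partitions in the statement consist of singletons.

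Otherwise let $\lambda^*\in[t-d,t]$ be the zero. No set has positive gain at $\lambda^*$, since this would produce another zero in $(\lambda^*,t)$. Let $S\in\mathcal Q$ with $|S|\ge2$. Since $g_{t-5d}(S)\ge0>g_t(S)$, we must have $g_{\lambda^*}(S)=0$. Therefore $S$ is strong at $\lambda^*$, and also at $t-d$. So no part is split, and $\mathcal Q$ refines $\Pi(t-d)$. The two partitions are equal. ∎

### 4.4 The recursion

Let $L\ge2$ be a parameter. The next algorithm receives integers $t_0\le t_1$ and a hypergraph with no dense set at $t_1$. It returns $\Pi(t_0)$.

**Algorithm 2**

**Step 0.** Set $t\leftarrow t_1$.

**Step 1.** If $t=t_0$ or no hyperedge remains, return the partition defined by all the shrinking done in this call. Otherwise start a *round*: set $\alpha\leftarrow t_0$, and let $\sigma$ be the current size of $H$.

**Step 2.** While $t-\alpha\ge20$, set $d=\lfloor(t-\alpha)/20\rfloor$ and run Algorithm 1 to obtain $\mathcal Q$. Let $F$ be the set of hyperedges $e$ that lie inside a part of $\mathcal Q$ and have $w_{t-5d}(e)>0$.

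- (a) If $s(F)\le\sigma/L$, call Algorithm 2 on $(V,F)$ with the interval $[t-d,t]$. Shrink the returned partition in $H$, and set $t\leftarrow t-d$.
- (b) Otherwise set $\alpha\leftarrow t-10d$.

**Step 3.** Compute $\Pi(\alpha)$ by Algorithm 1 and Lemma 6, with $d=t-\alpha$. Shrink it, set $t\leftarrow\alpha$, and go to Step 1.

**Lemma 7** *Suppose that in every run of Algorithm 1, the partition $\Pi(t-d)$ refines the output. Then Algorithm 2 is correct. Every round except the last reduces the size of $H$ by at least $\sigma/(2L)$.*

*Proof.* We use induction on the size. The invariant is that the current hypergraph is the input of the call with $\Pi(t)$ shrunk. It holds initially. By Lemma 1(d), it implies that there is no dense set at $t$. So Algorithm 1 and the recursive calls receive valid inputs.

In Step 2(a), every hyperedge outside $F$ either crosses $\mathcal Q$ or has weight zero at $t-5d$. In the first case it crosses $\Pi(t-d)$. In the second case it has weight zero at $t-d$. By Lemma 1(d) and induction, the recursive call returns $\Pi(t-d)$ for the current hypergraph. Lemma 1(d) then shows that shrinking this partition preserves the invariant. The same holds in Step 3, where $1\le t-\alpha\le19$.

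A round without Step 2(b) ends with $t=t_0$, so it is the last one. In any other round, consider the last execution of Step 2(b), which sets $\alpha=t-10d$. We have $g_{t-5d}(\mathcal Q)\ge0$. Moving from $t-5d$ to $\alpha$ adds $5d\,s(e)$ to the weight of each $e\in F$. Hence
$$g_\alpha(\mathcal Q)\ge5d\,s(F).$$

Let $\mathcal P$ be $\Pi(\alpha)$ for the hypergraph at that moment, and let $F^*$ be the set of hyperedges inside its parts. Since there is no dense set at $t$, we have $g_t(\mathcal P)\le0$. Therefore
$$10d\,s(F^*)\ \ge\ g_\alpha(\mathcal P)-g_t(\mathcal P)\ \ge\ g_\alpha(\mathcal Q)\ \ge\ 5d\,s(F).$$
This gives $s(F^*)>\sigma/(2L)$. The round ends with $t=\alpha$, so by the invariant all of $F^*$ has been removed by then. ∎

**Theorem 8** *Let the weights and $b>0$ be integers bounded by a polynomial in $p$. The partition $\Pi$, which minimizes $w(\delta(\mathcal P))-b(|\mathcal P|-1)$, can be found with high probability in $p^{1+o(1)}\sqrt n$ time.*

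*Proof.* Run Algorithm 2 with $t_0=0$ and $t_1=\max_e w(e)$. Assume first that the hypothesis of Lemma 7 holds.

Each iteration of Step 2 multiplies $t-\alpha$ by at most $39/40$. So a round runs Algorithm 1 at most $B=O(\log p)$ times, and makes at most $B$ recursive calls.

Consider a call whose input has size $\sigma_0$. By Lemma 7, the values $\sigma$ of its rounds add up to at most $2L\sigma_0$. This has two consequences.

- The inputs of its own runs of Algorithm 1 have total size at most $2BL\sigma_0$.
- The inputs of its recursive calls have total size at most $2B\sigma_0$, and each has size at most $\sigma_0/L$.

Calls without hyperedges return at once. The other calls have depth at most $\log_Lp$, and those at depth $i$ have total size at most $(2B)^ip$. Hence all runs of Algorithm 1 together have input size at most
$$4BL\,(2B)^{\log_Lp}\,p.$$
For $L=\lceil\exp\sqrt{\ln p\,\ln\ln p}\,\rceil$ this is $p^{1+o(1)}$. Lemma 5 now gives the time bound, which also covers the shrinking.

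There are polynomially many runs of Algorithm 1, and each uses fresh random bits. So with high probability all of them succeed. To bound the time in the remaining event, we stop when the time limit is reached. Optimality of $\Pi$ follows from (1) and Lemma 1(b). ∎

## 5 Strength, break-points and reinforcement

Consider instances $(w^j,b_j)$, for $j=1,\dots,J$, on the same hypergraph, with
$$w^1\le\dots\le w^J,\qquad b_1\ge\dots\ge b_J>0.$$
Assume that $J$ and all entries are integers polynomial in $p$, and that each entry is available in constant time.

Let $\Pi^j$ be the partition of Lemma 1 for instance $j$, and let $\Pi^0$ consist of singletons. These partitions become coarser as $j$ increases. Let $\tau(e)$ be the first $j$ for which $e$ lies inside a part of $\Pi^j$, or $J+1$ if there is none. Strong sets are connected, so $\Pi^j$ consists of the connected components of $(V,\{e:\tau(e)\le j\})$.

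The next proof uses the divide and conquer scheme that Tarjan [20] used for strong components.

**Lemma 9** *All values $\tau(e)$ can be found with high probability in $p^{1+o(1)}\sqrt n$ time.*

*Proof.* For $i<j$, let $H_{ij}$ consist of the hyperedges with $i<\tau(e)\le j$, with $\Pi^i$ shrunk. We start from $H_{0,J+1}=H$. If $j=i+1$, all hyperedges of $H_{ij}$ have $\tau(e)=j$.

Otherwise let $h=\lfloor(i+j)/2\rfloor$, and apply Theorem 8 to $H_{ij}$ with $(w^h,b_h)$. The parts of $\Pi^i$ are strong for this instance, and the hyperedges with $\tau(e)>j$ cross $\Pi^h$. By Lemma 1(d), the result represents $\Pi^h$. The hyperedges inside its parts form $H_{ih}$. The others form $H_{hj}$ after shrinking. We continue with both hypergraphs.

There are $O(\log p)$ levels, and the subproblems of one level have total size at most $p$. ∎

### 5.1 Strength and the bound for $k$-cut

Assume that the weights are positive. For real $b>0$, let $\Pi_b$ be the partition of Lemma 1. Let $\beta(e)$ be the largest strength of a hypergraph $(S,E[S])$ with $e\subseteq S$. Then $e$ lies inside a part of $\Pi_b$ exactly when $\beta(e)\ge b$. So the numbers $\beta(e)$ describe all the partitions $\Pi_b$.

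The lower bound for the minimum $k$-cut studied in [2] is
$$l(b)=\min_{\mathcal P}\{w(\delta(\mathcal P))-b(|\mathcal P|-k)\}.$$
The minimum is attained by $\Pi_b$. Hence, for every $k$, the break-points of $l$ on $b>0$ are the distinct values $\beta(e)$.

**Theorem 10** *For positive integer weights bounded by a polynomial in $p$, all values $\beta(e)$ can be found with high probability in $p^{1+o(1)}\sqrt n$ time. This gives the strength, the value of a maximum integral packing of hypertrees, and all break-points of $l$.*

*Proof.* Apply Lemma 9 with $J=n^2w(E)$, $w^j=n^2w$ and $b_j=J+1-j$. Then
$$\lfloor n^2\beta(e)\rfloor=J+1-\tau(e).$$
Each $\beta(e)$ is a fraction with denominator less than $n$. Two distinct fractions of this kind differ by more than $1/n^2$. So $\beta(e)$ is determined, and continued fractions recover it.

If $H$ is connected, its strength is $\min_e\beta(e)$. Otherwise the strength is zero. The packing value is its integer part [14]. ∎

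At each break-point, we can refine the parts one at a time. For connected $H$, this gives a sequence of partitions as constructed in [2, Section 4]. Thus the maximum of $l$, and the approximate $k$-cut obtained from it there, are available within the same time.

### 5.2 Network reinforcement

Given non-negative costs $c$, the reinforcement problem is
$$\min\Big\{\sum_ec(e)x(e)\ :\ x(\delta(\mathcal P))\ge b(|\mathcal P|-1)\text{ for all }\mathcal P,\quad 0\le x\le w\Big\}. \tag{4}$$
For $b=1$ and $w\equiv1$ it asks for a minimum cost hypertree.

We use the following facts on Dilworth truncation and the greedy algorithm [12]. The vectors $x\ge0$ with $x(E[S])\le b(|S|-1)$ for all non-empty $S$ form a polymatroid. For $y\ge0$, the largest value of $x(E)$ over its members $x\le y$ is
$$\rho(y)=\min_{\mathcal P}\{y(\delta(\mathcal P))+b(n-|\mathcal P|)\}.$$
Number the hyperedges by non-decreasing cost. Let $w^j$ agree with $w$ on $e_1,\dots,e_j$ and be zero elsewhere. Then a cheapest base of the polymatroid restricted to $x\le w$ is given by
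$$x(e_j)=\rho(w^j)-\rho(w^{j-1}). \tag{5}$$

**Theorem 11** *Let $w$ and $b>0$ be integral and bounded by a polynomial in $p$. With high probability, in $p^{1+o(1)}\sqrt n$ time, we can find an integral optimal solution of (4) or detect that it is infeasible.*

*Proof.* A vector $x\ge0$ satisfies the partition inequalities exactly when $\rho(x)=b(n-1)$. So (4) is feasible exactly when $\rho(w)=b(n-1)$. In that case its minimal feasible vectors are the bases above, and (5) is optimal.

Apply Lemma 9 to $w^1,\dots,w^m$ with $b_j=b$. The minimum defining $\rho(w^j)$ is attained by $\Pi^j$. Therefore
$$\rho(w^j)=\sum_{i\,:\,i\le j<\tau(e_i)}w(e_i)+b(n-|\Pi^j|).$$
One pass over $j$, with a union-find structure, computes all these integers. ∎

## 6 A reduction from directed minimum cut

Only Section 3 contributes the factor $\sqrt n$. The same factor appears in the directed minimum cut algorithm of [7]. The following reduction relates the two problems.

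**Theorem 12** *Consider a digraph with $m$ arcs, no isolated nodes, a root $r$ and non-negative integer capacities $c$. Let $b>0$ be an integer. In $O(m)$ time we can construct a graph $G$ with $O(m)$ edges, whose weights are multiples of $1/4$ and at most $b$, with the following property. The strength of $G$ is at least $b$ if and only if every non-empty node set of the digraph avoiding $r$ is entered by capacity at least $b$.*

*Proof.* Delete loops and arcs entering $r$, and lower every capacity above $b$ to $b$. Replace each node other than $r$ by a directed cycle of length at least two, whose arcs have capacity $b$. Attach each incident arc to its own node of that cycle. A set that splits a cycle is entered by capacity at least $b$, so these changes preserve the cut condition. Now the capacity $d(v)$ entering each $v\ne r$ satisfies $b\le d(v)\le2b$.

The graph $G$ has the node $r$, and two copies $v',v''$ of every $v\ne r$. Its edges are as follows.

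- The edge $v'v''$ has weight $2b-d(v)$.
- An arc $(u,v)$ with $u\ne r$ gives four edges of weight $c(u,v)/4$, between the copies of $u$ and those of $v$.
- An arc $(r,v)$ gives the edges $rv'$ and $rv''$, each of weight $c(r,v)/2$.

The total weight is $b(|V(G)|-1)$, so $g(V(G))=0$. Hence the strength is less than $b$ exactly when some set has positive gain.

For a non-empty $X\subseteq V(G)$, put $x_v=|X\cap\{v',v''\}|/2$ and $x_r=|X\cap\{r\}|$. Then
$$b-g(X)=b\,x_r+\sum_{v\ne r}\varphi_v(x_v)-\sum_{(u,v)}c(u,v)\,x_ux_v, \tag{6}$$
where $\varphi_v(0)=0$, $\varphi_v(1/2)=b$ and $\varphi_v(1)=d(v)$.

Suppose that $g(X)>0$ and $x_v=1/2$. Since $d(v)\le2b$, changing $x_v$ to one of the values $0$ and $1$ does not increase the right side of (6). The set stays non-empty because $|X|\ge2$. So if some set has positive gain, then there is such a set with $x$ integral.

Let $x$ be integral and let $S=\{v\ne r:x_v=1\}$. If $x_r=1$, then (6) is at least $b$. If $x_r=0$, then (6) equals the capacity entering $S$. Thus a set of positive gain exists exactly when the cut condition fails. ∎

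A global directed minimum cut value is the smaller of the rooted values for a digraph and its reverse. Each of these can be found by binary search on $b$. For polynomial integer weights and any constant $a\ge1$, an $O(m^a)$ algorithm for graph strength therefore computes the directed minimum cut value in $O(m^a\log m)$ time. Any $a<3/2$ would improve on the bound of [7] for sparse digraphs.

## References

1. Baïou, M., Barahona, F.: On some algorithmic aspects of hypergraphic matroids. arXiv:2111.05699 (2021)
2. Baïou, M., Barahona, F.: Packing hypertrees and the k-cut problem in hypergraphs. Preprint hal-03454487 (2021)
3. Barahona, F.: Separating from the dominant of the spanning tree polytope. Operations Research Letters **12** (1992)
4. Blikstad, J., Mukhopadhyay, S., Nanongkai, D., Tu, T.W.: Fast algorithms via dynamic-oracle matroids. In: STOC (2023)
5. van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Sidford, A.: A deterministic almost-linear time algorithm for minimum-cost flow. In: FOCS (2023)
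6. Cen, R., Fleischmann, H., Li, G.Z., Li, J., Panigrahi, D.: Fast algorithms for graph arboricity and related problems. In: FOCS (2025)
7. Cen, R., Li, J., Nanongkai, D., Panigrahi, D., Quanrud, K., Saranurak, T.: Minimum cuts in directed graphs via partial sparsification. In: FOCS (2021)
8. Chekuri, C., Quanrud, K.: Near-linear time approximation schemes for some implicit fractional packing problems. In: SODA (2017)
9. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. In: FOCS (2022)
10. Cheng, E., Cunningham, W.H.: A faster algorithm for computing the strength of a network. Information Processing Letters **49** (1994)
11. Cunningham, W.H.: Optimal attack and reinforcement of a network. Journal of the ACM **32**, 549–561 (1985)
12. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications. Gordon and Breach (1970)
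13. Edmonds, J.: Edge-disjoint branchings. In: Combinatorial Algorithms. Algorithmics Press (1973)
14. Frank, A., Király, T., Kriesell, M.: On decomposing a hypergraph into k connected sub-hypergraphs. Discrete Applied Mathematics **131**, 373–383 (2003)
15. Gabow, H.N.: Algorithms for graphic polymatroids and parametric s̄-sets. Journal of Algorithms **26** (1998)
16. Gabow, H.N., Galil, Z., Spencer, T., Tarjan, R.E.: Efficient algorithms for finding minimum spanning trees in undirected and directed graphs. Combinatorica **6** (1986)
17. Kolmogorov, V.: A faster algorithm for computing the principal sequence of partitions of a graph. Algorithmica **56** (2010)
18. Narayanan, H.: The principal lattice of partitions of a submodular function. Linear Algebra and its Applications **144** (1991)
19. Ravi, R., Sinha, A.: Approximating k-cuts using network strength as a Lagrangean relaxation. European Journal of Operational Research **186**, 77–90 (2008)
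20. Tarjan, R.E.: An improved algorithm for hierarchical clustering using strong components. Information Processing Letters **17** (1983)
21. Young, N.E.: Randomized rounding without solving the linear program. In: SODA (1995)
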